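\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\code}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\begin{document}
\title{Nearly Tight List Size Bounds for Locally Repairable\\ Codes Beyond the Johnson Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holzbaur, Puchinger, and Wachter-Zeh showed that a locally repairable code (LRC) of length $n$ and distance $d$, with $\mu$ disjoint repair sets of size $n_l$ and local distance $\varrho>d/\mu$, can be list-decoded up to a radius $\tau_g$ above the Johnson radius $\tau_J$. Their list size bound is exponential in $\mu$. In this work the worst-case list size is bounded from both sides at every radius between $\tau_J$ and $\tau_g$. If $\mu\varrho/d$ is bounded away from $1$, the logarithms of the two bounds agree up to a factor $O(\log\mu)$ and additive logarithmic terms. The lower bound is attained by linear codes with sufficiently large repair sets. If in addition $d=\Omega(n)$, the list size at a radius $\tau_J+\varepsilon n$ bounded away from $\tau_g$ is at most $\mu^{O(1)}\exp(O(\varepsilon^2\mu\log(1/\varepsilon)))$, and it can be $\exp(\Omega(\varepsilon^2\mu))$. Such codes therefore have polynomial lists up to $\min\{\tau_J+\sqrt{nn_l},\tau_g-1\}$ errors for any number of repair sets. For fixed $d/\varrho$ and $\varrho/n_l$ and radii that are multiples of $\varrho$, the exact order of growth in $\mu$ is determined. Finally, a list decoder for locally repairable subcodes of Reed--Solomon codes is given.
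\end{abstract}

\section{Introduction}

A distributed storage system spreads each codeword over many servers, and most failures affect only a few of them. Locally repairable codes (LRCs) \cite{GHSY,KPLK} make such failures cheap to repair by grouping the positions into repair sets that each carry a short code of their own. A prominent example is the family of Tamo--Barg codes \cite{TB}, which are subcodes of Reed--Solomon (RS) codes. The local redundancy is intended for erasures, but it also restricts how codewords can cluster, and this helps against errors at unknown positions.

Below the Johnson radius $\tau_J$, the minimum distance alone guarantees that a Hamming ball contains few codewords \cite{Johnson,Bassalygo}. Slightly above it, lists can be superpolynomial \cite{GRS,GSh}. Consider an LRC of length $n$ and distance $d$ with $\mu$ repair sets of size $n_l$ and local distance $\varrho$. Extending \cite{HW}, Holzbaur, Puchinger, and Wachter-Zeh \cite[Theorem~4]{HPW} proved that for $d<\mu\varrho$ the code is list-decodable up to $\tau_g=\frac d\varrho\tau_{J,l}>\tau_J$, where $\tau_{J,l}$ is the Johnson radius of the local codes. Their bound on the list size is
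\begin{equation}\label{eq:old}
\binom{\mu}{\ceil{\sigma}}L_l^{\ceil{\sigma}}L_s,\qquad \sigma=\mu-\frac d\varrho,
\end{equation}
where $L_l$ and $L_s$ are the list sizes of a local code and of a shortened code. They keep $\mu$ constant in their asymptotic analysis, observe that \eqref{eq:old} is not tight, and pose its improvement as an open problem. We are not aware of a better published bound for all LRCs, apart from a small refinement in the appendix of \cite{HPW}.

More is known for special codes. RS codes of constant rate over sufficiently large prime fields have recently been decoded up to capacity \cite{BCPZZ,Jeronimo}, which gives a larger radius for Tamo--Barg codes over these fields. This does not extend to all fields, since some RS codes of constant rate in small characteristic have superpolynomial lists just above the Johnson radius \cite{AGG}. Here we ask what follows from the global and local distances alone.

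\textbf{Our Contribution:}
Let $\theta=1-1/q$ for an alphabet of size $q$, and assume $\varrho\le\theta n_l$, so that $\tau_{J,l}$ is defined. For a radius $\tau_J\le t<\tau_g$ put
\begin{equation}\label{eq:params}
\kappa=\frac{\theta n_l(2t-d)}{\varrho^2},\qquad
\lambda=\frac{t^2}{\mu\varrho^2},\qquad
E=\frac{(\kappa-\lambda)^2}{\kappa},\qquad
\eta=1-\frac{t}{\tau_g}.
\end{equation}
We show that $E$ governs the list size $L(t)$. If $\mu\varrho/d$ is bounded away from $1$, every LRC satisfies
\[
\ln L(t)\le O\Big((E+1)\ln\frac{e\mu}{\floor E+1}\Big)+4\ln\frac1\eta
\]
(Theorem~\ref{thm:main}). Conversely, for all parameters there are linear LRCs with $\ln L(t)\ge E/8-2$, once $n_l,\varrho,d,t$ are multiplied by a suitable common factor (Theorem~\ref{thm:lower}). Under two further conditions on the parameters, the alphabet-independent lower bound holds even for distance-optimal LRCs (Theorem~\ref{thm:optimal}). There are two main consequences.
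\begin{itemize}
\item If $\mu\varrho/d$ is bounded away from $1$ and $d=\Omega(n)$, then $E=\Theta(\varepsilon^2\mu)$ at radius $\tau_J+\varepsilon n$. The exponent is thus quadratic in $\varepsilon$, whereas the number of repair sets that a shortening argument has to guess is linear in $\varepsilon$. As a result, $\sqrt{nn_l}$ errors beyond the Johnson radius, up to a total of $\tau_g-1$, leave a polynomial list for \emph{every} $\mu$ (Corollary~\ref{cor:dense}).
\item If $d/\varrho$, $\varrho/n_l$, and the integer $t/\varrho$ are fixed, the largest possible list size is $\Theta(\mu^{\floor\kappa+1})$ (Corollary~\ref{cor:sparse}). For small $\varrho/n_l$ and large $d/\varrho$, this degree is at most about a quarter of the degree of the binomial coefficient in \eqref{eq:old}.
\end{itemize}
These improvements are asymptotic. Our constants are large, and \eqref{eq:old} can be numerically smaller for short codes. We do not increase the radius $\tau_g$, and when $\varrho$ divides $d$ no bound independent of $n_l$ can do so (Remark~\ref{rem:radius}).

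The proofs use an inequality of Guruswami and Sudan \cite{GS02}, an ordering by reliability as in Forney's generalized minimum distance decoding \cite{Forney}, and the positivity method for spherical codes \cite{Sidelnikov,DGS,KL}. The key observation is that almost all codewords of a list have a large component in one subspace of dimension $O(\mu)$, and that this suffices for the positivity method.

\textbf{Structure of the Paper:}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:lower} constructs LRCs with large lists and compares the bounds asymptotically. Section~\ref{sec:grs} turns one of the upper bounds into a decoder for subcodes of generalized RS (GRS) codes.

\section{Preliminaries}\label{sec:prelim}

We write $[a]=\{1,\dots,a\}$ and $\binom{\mu}{\le j}=\sum_{i\le j}\binom\mu i$, and we use $\binom{\mu}{\le j}\le(e\mu/j)^j$ for $1\le j\le\mu$.

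\subsection{Locally Repairable Codes}

\begin{definition}
A $q$-ary code $\code$ of length $n=\mu n_l$ is a \emph{$(\mu,n_l,\varrho,d)$ LRC} if its distance is at least $d$ and its positions are partitioned into $\mu$ repair sets of size $n_l$, such that its restriction to the $i$-th set is contained in a \emph{local code} $\code_i$ of distance at least $\varrho$.
\end{definition}

Codes need not be linear unless we say so. The restriction of a word $c$ to the $i$-th repair set is denoted by $c_i$. The \emph{list} of a word $y$ is the set of codewords within Hamming distance $t$ of $y$, and $L(t)$ is the largest size of a list. With $r=n_l-\varrho+1$, a linear LRC of dimension $k$ satisfies \cite{GHSY,KPLK}
\begin{equation}\label{eq:singleton}
d\le n-k+1-(\ceil{k/r}-1)(\varrho-1),
\end{equation}
and it is called \emph{optimal} if equality holds.

\subsection{Decoding Radii and Normalized Parameters}

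All upper bounds hold both for $\theta=1-1/q$ and for the alphabet-independent choice $\theta=1$. We measure distances in units of $\theta n_l$, writing $\partial(a,a')=\mathrm{d_H}(a,a')/(\theta n_l)$ for local as well as global words. Let
\[
\delta=\frac{\varrho}{\theta n_l},\qquad D=\frac{d}{\theta n_l},\qquad T=\frac{t}{\theta n_l},\qquad
h=\frac d\varrho,\qquad w=\frac t\varrho,\qquad \beta=\frac{\mu}{h}.
\]
Put $\phi(x)=2x-x^2$ and $x_0=1-\sqrt{1-\delta}$, so that $\phi(x_0)=\delta$ and $\delta/2\le x_0\le\delta$. Then
\[
\tau_J=\theta n\Big(1-\sqrt{1-\tfrac{d}{\theta n}}\Big),\qquad \tau_{J,l}=\theta n_lx_0,\qquad \tau_g=h\tau_{J,l}=\frac{d}{2-x_0}.
\]
Throughout we assume
\begin{equation}\label{eq:standing}
\varrho\le\theta n_l,\qquad d<\mu\varrho,\qquad \tau_J\le t<\tau_g.
\end{equation}
The quantities in \eqref{eq:params} satisfy
\begin{equation}\label{eq:identities}
T=(1-\eta)hx_0,\qquad \delta^2\kappa=2T-D,\qquad \lambda=\frac{w^2}{\mu},\qquad \delta^2(\kappa-\lambda)=\mu\,\phi(T/\mu)-D.
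\end{equation}
The last expression is nonnegative because $t\ge\tau_J$. From $t<\tau_g$ we get $2T-D<x_0T\le\delta T$, and from $t\ge d/2$ we get $\eta\le x_0/2$. Hence
\begin{equation}\label{eq:order}
0<\lambda\le\kappa<w<h<\mu,\qquad 0\le E\le\kappa-\lambda,\qquad \eta\le\delta/2.
\end{equation}

\subsection{Euclidean Embedding}

Map the $q$ symbols to unit vectors with pairwise inner product $1-1/\theta$. These are the vertices of a regular simplex if $\theta=1-1/q$, and an orthonormal system if $\theta=1$. Concatenating and dividing by $\sqrt{n_l}$ maps each local word $a$ to a unit vector $\chi(a)$, with
\[
\ip{\chi(a)}{\chi(a')}=1-\partial(a,a').
\]
For global words let $\chi(c)=(\chi(c_1),\dots,\chi(c_\mu))$, so that $\ip{\chi(c)}{\chi(c')}=\mu-\partial(c,c')$. The first lemma is the usual proof of the Johnson bound (see, e.g., \cite{GS01}), applied to each repair set.

\begin{lemma}\label{lem:johnson}
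Let $\cK$ be a subset of the list of a word $y$.
\begin{enumerate}
\item Suppose that $\partial(c_i,y_i)\ge a\ge0$ for all $c\in\cK$ and all $i$ in a set $S$, where $|S|a^2=j\delta^2$ and $j>\kappa$. Then $|\cK|\le\frac{h}{\eta(j-\kappa)}$.
\item If the words of $\cK$ coincide outside at most $h$ repair sets, then $|\cK|\le\eta^{-2}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $N=|\cK|\ge1$, and let $x_i$ and $m_i$ be the averages of $\partial(c_i,y_i)$ and $\chi(c_i)$ over $\cK$. The average of $\partial(c_i,c_i')$ over all ordered pairs is $1-\|m_i\|^2\le1-\ip{m_i}{\chi(y_i)}^2=\phi(x_i)$. If the words coincide outside $U\subseteq[\mu]$, it follows that
\[
D-\frac DN\le\sum_{i\in U}\phi(x_i),\qquad\text{where }\sum_ix_i\le T.
\]
In the first case, with $U=[\mu]$, the sum is at most $2T-j\delta^2$. Thus $D/N\ge\delta^2(j-\kappa)$, and the claim follows from $D=h\delta$ and $\eta\le\delta$.

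In the second case let $X=\sum_{i\in U}x_i\le T\le h$. The sum is at most $2X-X^2/h\le h\phi(T/h)$. Therefore
\[
\frac DN\ge h\big(\phi(x_0)-\phi((1-\eta)x_0)\big)=h\eta x_0\big(2-(2-\eta)x_0\big)\ge h\eta^2x_0(2-x_0)=\eta^2D,
\]
where the last inequality is equivalent to $(1-\eta)(1-x_0)\ge0$.
\end{IEEEproof}

Given $y$, define the \emph{reliability} of $a\in\code_i$ by $\omega_i(a)=\max\{0,1-\partial(a,y_i)/x_0\}$. The next inequality is due to Guruswami and Sudan \cite{GS02}. We include a proof in our normalization.

\begin{lemma}\label{lem:weights}
For every $i$ we have $\sum_{a\in\code_i}\omega_i(a)^2\le1$.
\end{lemma}
\begin{IEEEproof}
Let $s_1=\sum_a\omega_i(a)$, $s_2=\sum_a\omega_i(a)^2$, and $z=\sum_a\omega_i(a)\chi(a)$. Since $1-\delta=(1-x_0)^2$,
\[
\big((1-x_0)s_1+x_0s_2\big)^2=\ip{z}{\chi(y_i)}^2\le\|z\|^2\le(1-x_0)^2s_1^2+\delta s_2.
\]
Expanding and using $s_1\ge s_2$ gives $\big(2(1-x_0)x_0+x_0^2\big)s_2^2\le\delta s_2$. The bracket equals $\delta$.
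\end{IEEEproof}

\section{List Size of Locally Repairable Codes}\label{sec:upper}

We derive two bounds and then combine them. The first is effective when $\kappa-\lambda$ is comparable to $\kappa$. The second is effective close to the Johnson radius, where $\kappa-\lambda$ is much smaller.

\subsection{Counting by Erroneous Repair Sets}

We begin with codewords that differ in only a few repair sets.

\begin{lemma}\label{lem:few}
Let $\cK$ be a subset of the list of $y$ whose words coincide outside a set $U$ of $m$ repair sets. Then $|\cK|\le8^m\eta^{-4}$.
\end{lemma}
\begin{IEEEproof}
Let $u=\floor h$. By Lemma~\ref{lem:johnson} we may assume $m>u$. Each $c\in\cK$ satisfies $\sum_{i\in U}(1-\omega_i(c_i))\le T/x_0<(1-\eta)(u+1)$. The $k$-th smallest of these $m$ reliabilities is therefore at least $1-(1-\eta)(u+1)/k$. If $S\subseteq U$ indexes the $m-u$ largest ones, then
\begin{equation}\label{eq:product}
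\prod_{i\in S}\omega_i(c_i)\ge\eta\prod_{k=u+2}^m\frac{k-u-1}{k}=\eta\binom{m}{u+1}^{-1}\ge\eta2^{-m}.
\end{equation}
For fixed $S$, Lemma~\ref{lem:weights} shows that the squares of these products sum to at most $1$ over all tuples $(c_i)_{i\in S}$. So at most $4^m\eta^{-2}$ tuples satisfy \eqref{eq:product}, and there are at most $2^m$ sets $S$. Words with the same set and the same tuple coincide outside $u$ repair sets, so there are at most $\eta^{-2}$ of them by Lemma~\ref{lem:johnson}.
\end{IEEEproof}

The first part of Lemma~\ref{lem:johnson} applies as soon as we know more than $\kappa$ repair sets with at least $\varrho$ errors each. A repair set in which the local decoder is wrong may contain only $\varrho/2$ errors, which would cost a factor $4$ in the exponent. We avoid this loss by replacing the received word with the local decision in the most reliable repair sets, in the spirit of \cite{Forney}. Separating the blocks that lie within the unique decoding radius from the others is also used for interleaved codes in \cite{GGR}.

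\begin{theorem}\label{thm:count}
For every LRC satisfying \eqref{eq:standing} and every integer $j>\kappa$,
\[
L(t)\le2^{35j}\binom{\mu}{\le j}\,\eta^{-4}\Big(1+\frac{h}{j-\kappa}\Big).
\]
\end{theorem}
\begin{IEEEproof}
Fix $y$. Call the $i$-th repair set \emph{decoded} if some $\hat y_i\in\code_i$ has $z_i:=\partial(\hat y_i,y_i)<\delta/2$. Such a $\hat y_i$ is unique. For the other sets put $z_i=\delta/2$. Order the repair sets so that $z_1\ge\dots\ge z_\mu$. The undecoded sets then come first.

For $c$ in the list, let $\cB$ consist of the undecoded sets and the decoded sets with $c_i\ne\hat y_i$. Then $\partial(c_i,y_i)\ge\delta/2$ for all $i\in\cB$. Put $s_i=1$ for $i\in\cB$ and $s_i=-1$ otherwise. Let $m\in\{0,\dots,\mu\}$ maximize $f(m)=s_1+\dots+s_m$. As $f$ increases over the undecoded sets, all sets $i>m$ are decoded, and we can define
\[
y^{(m)}=(y_1,\dots,y_m,\hat y_{m+1},\dots,\hat y_\mu).
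\]
For $i>m$ we have $\partial(c_i,\hat y_i)-\partial(c_i,y_i)\le s_iz_i$. Summation by parts, with $z_{\mu+1}=0$, gives
\[
\partial(c,y^{(m)})-\partial(c,y)\le\sum_{i>m}s_iz_i=\sum_{i>m}\big(f(i)-f(m)\big)(z_i-z_{i+1})\le0.
\]
Hence $c$ is also in the list of $y^{(m)}$, and $\partial(c_i,y^{(m)}_i)\ge\delta$ for all $i\in\cB\setminus[m]$. We distinguish three types of codewords.

\emph{Type 1: $m\ge8j$.} Since $f(m)\ge f(m-8j)$, the interval $\{m-8j+1,\dots,m\}$ contains a set $S\subseteq\cB$ of size $4j$. There are at most $\mu2^{8j}$ pairs $(m,S)$. Lemma~\ref{lem:johnson}, with center $y$ and $a=\delta/2$, bounds the number of codewords for each pair by $h/(\eta(j-\kappa))$.

\emph{Type 2: $m<8j$ and $|\cB\setminus[m]|\ge j$.} Choose $S\subseteq\cB\setminus[m]$ of size $j$. There are at most $8j\binom\mu j$ pairs $(m,S)$. Lemma~\ref{lem:johnson}, with center $y^{(m)}$ and $a=\delta$, gives the same bound for each pair.

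\emph{Type 3: $m<8j$ and $|\cB\setminus[m]|<j$.} Now $\cB$ is the union of a subset of $[8j]$ and a set of size less than $j$. So $|\cB|<9j$, and there are at most $2^{8j}\binom{\mu}{\le j}$ possibilities for $\cB$. Codewords with the same $\cB$ coincide outside $\cB$. By Lemma~\ref{lem:few} there are at most $2^{27j}\eta^{-4}$ of them.

Adding the three counts proves the claim.
\end{IEEEproof}

\subsection{A Moment Bound}

Bounds for spherical codes depend on the dimension of the ambient space, which for us grows with $n$. The following lemma only requires that a part of each vector lies in a space of small dimension. We use Sidelnikov's inequality \cite{Sidelnikov}: unit vectors $p_1,\dots,p_N$ in a real space of dimension at most $K$ satisfy
\begin{equation}\label{eq:sidelnikov}
\frac1{N^2}\sum_{a,a'}\ip{p_a}{p_{a'}}^{2j}\ge\frac{1\cdot3\cdots(2j-1)}{K(K+2)\cdots(K+2j-2)}\qquad(j\ge1).
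\end{equation}

\begin{lemma}\label{lem:moment}
Let $P$ be the orthogonal projection of a Euclidean space onto a subspace of dimension at most $K$. Let $u_1,\dots,u_N$ satisfy $\|u_a\|^2\le M$, $\|Pu_a\|^2\ge\alpha>0$, and $\ip{u_a}{u_{a'}}\le\Delta$ for $a\ne a'$, where $\Delta\ge0$. If $j$ is a positive integer with $36K\Delta^2/\alpha^2\le j\le K$, then
\[
N\le\frac{2M}{\alpha}\Big(\frac{9K}{j}\Big)^{j+1/2}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\xi=\frac13\sqrt{j/K}\le\frac13$. Divide each $u_a$ by $\|Pu_a\|$. Afterwards $u_a=p_a+z_a$, where $p_a=Pu_a$ is a unit vector, $\|u_a\|^2\le M/\alpha$, and $\ip{u_a}{u_{a'}}\le\Delta/\alpha\le\xi/2$ for $a\ne a'$. Put $g_{aa'}=\ip{p_a}{p_{a'}}$ and $m_i=N^{-2}\sum_{a,a'}g_{aa'}^i$.

By the Schur product theorem, all $m_i$ are nonnegative. By \eqref{eq:sidelnikov} and $j!\ge(j/e)^j$, we have $m_{2j}\ge(j/(3eK))^j\ge\xi^{2j}$. H\"older's inequality then gives $m_{2j-2}\le m_{2j}^{1-1/j}\le m_{2j}/\xi^2$.

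Consider $Q(x)=x^{2j-2}(x+\xi)^2$. Since $(x-\frac\xi2)Q(x)=x^{2j+1}+\frac32\xi x^{2j}-\frac12\xi^3x^{2j-2}$,
\begin{equation}\label{eq:momentlower}
\frac1{N^2}\sum_{a,a'}Q(g_{aa'})\Big(g_{aa'}-\frac\xi2\Big)\ge\xi m_{2j}\ge\xi^{2j+1}.
\end{equation}
The coefficients of $Q$ are nonnegative, so the matrix $(Q(g_{aa'}))$ is positive semidefinite and $\sum_{a,a'}Q(g_{aa'})\ip{z_a}{z_{a'}}\ge0$. Combining this with \eqref{eq:momentlower} gives
\[
N^2\xi^{2j+1}\le\sum_{a,a'}Q(g_{aa'})\Big(\ip{u_a}{u_{a'}}-\frac\xi2\Big).
\]
The values of $Q$ are nonnegative too, so every term with $a\ne a'$ is at most zero. Each diagonal term is at most $Q(1)M/\alpha\le2M/\alpha$. Hence $N\le(2M/\alpha)\xi^{-2j-1}$.
\end{IEEEproof}

Locality provides the required subspace. It is spanned by the received local words and the reliable local codewords.

\begin{theorem}\label{thm:moment}
Consider an LRC satisfying \eqref{eq:standing}, and let $0<b\le1-1/\beta$. If $j$ is a positive integer with
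\[
\frac{11520}{b^4}\cdot\frac{(\kappa-\lambda)^2}{\lambda}\le j\le\frac{5\mu}{b^2},
\qquad\text{then}\qquad
L(t)\le1+\frac{16}{b\eta}\Big(\frac{45\mu}{b^2j}\Big)^{j+1/2}.
\]
\end{theorem}
\begin{IEEEproof}
Fix $y$. At most one codeword has $\partial(c,y)<D/2$, and we discard it. For every other $c$ in the list let $\rho_c=\partial(c,y)/\mu$. Then
\[
\frac{T}{2\mu}\le\rho_c\le\frac T\mu\le(1-b)x_0.
\]
Put $u_c=\chi(c)-(1-\rho_c)\chi(y)$. We have $\|u_c\|^2=\mu\phi(\rho_c)\le2T=:M$. For $c\ne c'$, \eqref{eq:identities} gives
\[
\ip{u_c}{u_{c'}}=\mu-\partial(c,c')-\mu(1-\rho_c)(1-\rho_{c'})\le\mu\phi(T/\mu)-D=\delta^2(\kappa-\lambda)=:\Delta.
\]

Let $x_1=(1-b/2)x_0$. Let $W_i$ be spanned by $\chi(y_i)$ and all $\chi(a)$ with $a\in\code_i$ and $\partial(a,y_i)\le x_1$. These words $a$ have reliability at least $b/2$, so $\dim W_i\le1+4/b^2$ by Lemma~\ref{lem:weights}. Let $P$ project onto $W_1\oplus\dots\oplus W_\mu$, which has dimension at most $K:=5\mu/b^2$.

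Consider the $i$-th block of $u_c$, and write $x=\partial(c_i,y_i)$. If $x\le x_1$, the block lies in $W_i$ and has squared norm $\rho_c^2-2\rho_cx+2x$. If $x>x_1$, its component along $\chi(y_i)\in W_i$ has squared norm $\rho_c^2-2\rho_cx+x^2$. In both cases its projection onto $W_i$ has squared norm at least $\rho_c^2-2\rho_cx+x_1x$. The values of $x$ sum to $\mu\rho_c$, so
\[
\|Pu_c\|^2\ge\mu\rho_c(x_1-\rho_c)\ge\frac T2\cdot\frac{bx_0}{2}\ge\frac{bT\delta}{8}=:\alpha.
\]
Now $\Delta/\alpha=8(\kappa-\lambda)/(bw)$, and therefore $36K\Delta^2/\alpha^2=11520\,b^{-4}(\kappa-\lambda)^2/\lambda$. Finally $2M/\alpha=32/(b\delta)\le16/(b\eta)$ by \eqref{eq:order}. Lemma~\ref{lem:moment} completes the proof.
\end{IEEEproof}

\subsection{New List Size Bound}

\begin{theorem}[List Size of LRCs]\label{thm:main}
For every $\beta_0>1$ there is a constant $C$ with the following property. Consider a $(\mu,n_l,\varrho,d)$ LRC over any alphabet, with $\varrho\le\theta n_l$ and $\mu\varrho\ge\beta_0d$. For $\tau_J\le t<\tau_g$, and with $E$ and $\eta$ as in \eqref{eq:params},
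\[
L(t)\le\eta^{-4}\Big(\frac{e\mu}{j}\Big)^{Cj},\qquad j=\floor E+1.
\]
\end{theorem}
\begin{IEEEproof}
Let $b=1-1/\beta_0$, and let $A$ be a sufficiently large integer depending only on $b$. By \eqref{eq:order} we have $j\le\mu$. Thus $e\mu/j\ge e$, and any factor $2^{O(j)}$ can be absorbed into $C$.

Suppose first that $\kappa-\lambda\le b\kappa/100$. Let $G=11520\,b^{-4}(\kappa-\lambda)^2/\lambda$. From $\lambda\ge\kappa/2$ we get $G\le23040\,b^{-4}E$. From $\kappa<w$ and $\lambda=w^2/\mu$ we get $G<2\mu/b^2$. So $j'=\max\{j,\ceil G\}$ is admissible in Theorem~\ref{thm:moment}, and $j\le j'\le Aj$. This yields
\[
L(t)\le1+\frac{16}{b\eta}\Big(\frac{45\mu}{b^2j}\Big)^{(A+1)j},
\]
which implies the claim.

Otherwise $E\ge b^2\kappa/10^4$, so $j'=\floor\kappa+2$ is at most $Aj$. Apply Theorem~\ref{thm:count} with $j'$. Here $1+h/(j'-\kappa)\le1+\mu\le\binom{\mu}{\le j}$ and $\binom{\mu}{\le j'}\le\binom{\mu}{\le j}^A$. Hence $L(t)\le\eta^{-4}2^{35Aj}(e\mu/j)^{(A+1)j}$.
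\end{IEEEproof}

\section{Locally Repairable Codes with Large Lists}\label{sec:lower}

In this section $q$ is a prime power, $t$ is an integer, and $\theta=1-1/q$ unless stated otherwise. \emph{Scaling} means multiplying $n_l,\varrho,d,t$ by a common positive integer. It changes none of the normalized parameters, and hence none of the upper bounds above.

\subsection{Linear Codes}

The construction follows the random coding argument for the tightness of the Johnson bound \cite{GRS}. The errors are concentrated in a few repair sets, and the probability space is written out in full to obtain a linear code.

\begin{lemma}\label{lem:lift}
Let $\nu\in(0,1]$ be rational, and let $F_1,\dots,F_N\subseteq[\mu]$ be sets of size $v\ge1$ with $|F_a\cap F_{a'}|\le s$ for $a\ne a'$. For every multiple $n_l$ of a suitable integer there is a linear code over $\F_q$ with $\mu$ repair sets of size $n_l$, local distance at least $\nu\theta n_l$, and distance at least $(2v\nu-s\nu^2)\theta n_l$, which has $N$ codewords at distance $v\nu\theta n_l$ from a common word.
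\end{lemma}
\begin{IEEEproof}
Let $X_1,\dots,X_N$ be independent, each uniform on $\F_q$ with probability $\nu$ and zero otherwise. All probabilities are rational, so these variables can be realized on the uniform space $[n_l]$ when $n_l$ is a multiple of a suitable integer. Let the $i$-th block of the word $g_a$ be the table of values of $X_a$ if $i\in F_a$, and zero otherwise.

Consider $\sum_a\gamma_ag_a$, and let $m_i$ count the indices $a$ with $\gamma_a\ne0$ and $i\in F_a$. The $i$-th block is zero if $m_i=0$. Otherwise its weight is
\begin{equation}\label{eq:blockweight}
\theta n_l\big(1-(1-\nu)^{m_i}\big)\ge\nu\theta n_l.
\end{equation}
Take $\code=\{\sum_a\gamma_ag_a:\sum_a\gamma_a=0\}$. A nonzero coefficient vector has two nonzero entries $\gamma_a,\gamma_{a'}$. Since \eqref{eq:blockweight} is nondecreasing in $m_i$, the total weight is at least $\theta n_l(2v\nu-|F_a\cap F_{a'}|\nu^2)>0$. The $N$ codewords $g_1-g_a$ are thus distinct, and they lie at distance $v\nu\theta n_l$ from $g_1$.
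\end{IEEEproof}

If $v=w$ and $\nu=\delta$, the distance requirement becomes $s\le\kappa$, while two random sets of size $w$ share $\lambda$ elements on average. This explains the parameters in \eqref{eq:params}.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:standing}. After a suitable scaling, there is a linear $(\mu,n_l,\varrho,d)$ LRC over $\F_q$ with $\ln L(t)\ge E/8-2$. If $v=\floor w$ satisfies $v\ge T$, there is one with
\begin{equation}\label{eq:lower}
\ln L(t)\ge\Big(\frac vw\Big)^2\Big(\kappa\ln\frac\kappa\lambda-\kappa+\lambda\Big)\ge\frac E8.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Suppose $v\ge1$, and put
\[
\nu=\min\{1,T/v\}\ge\delta,\qquad\kappa'=\frac{2v\nu-D}{\nu^2},\qquad\lambda'=\frac{v^2}{\mu}.
\]
We have $\kappa'<v$, because $D>(2-x_0)T\ge(2-\nu)v\nu$. Assume $\kappa'\ge\lambda'$. By the Chernoff bound for sampling without replacement \cite{Hoeffding}, a random $v$-subset of $[\mu]$ meets a fixed one in at least $\kappa'$ elements with probability at most $e^{-I}$, where
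\[
I=\kappa'\ln\frac{\kappa'}{\lambda'}-\kappa'+\lambda'=\int_{\lambda'}^{\kappa'}\frac{\kappa'-x}{x}\,dx\ge\frac{(\kappa'-\lambda')^2}{2\kappa'}.
\]
A maximal family of $v$-sets with all pairwise intersections smaller than $\kappa'$ therefore has at least $e^I$ members. Lemma~\ref{lem:lift} turns it into an LRC with the required parameters and $\ln L(t)\ge I$.

If $v\ge T$, then $v\ge1$, $\nu=T/v$, and $(\kappa',\lambda')=(v/w)^2(\kappa,\lambda)$. Since $v/w\ge1/2$, this gives \eqref{eq:lower}.

If $v<T$, we may assume $E>16$, as the claim is trivial otherwise. Then $v\ge1$ by \eqref{eq:order}, $\nu=1$, $T<v+1$, and $\delta=T/w>1/2$. Consequently $\delta^2\kappa-2\le\kappa'\le\delta^2\kappa$ and $\lambda'\le\delta^2\lambda$. It follows that $\kappa'-\lambda'\ge\delta^2(\kappa-\lambda)-2>0$, and
\[
2I\ge\frac{(\delta^2(\kappa-\lambda)-2)^2}{\delta^2\kappa}\ge\delta^2E-4\ge\frac E4-4.
\]
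This proves the first claim.
\end{IEEEproof}

\begin{remark}\label{rem:radius}
Suppose that $h$ is an integer. In Lemma~\ref{lem:lift} take $N$ copies of one set of size $h$ and any rational $\nu\in[x_0,1]$. Then $m_i\ge2$ in every nonzero block of a codeword, so \eqref{eq:blockweight} gives local distance at least $\varrho$ and distance at least $d$. The radius is $(\nu/x_0)\tau_g$, and $N$ is arbitrary. Hence no list size bound independent of $n_l$ holds above $\tau_g$.
\end{remark}

\subsection{Optimal Codes}

The codes above have low rate. Over large fields they can be enlarged to optimal LRCs. The congruence below is the one satisfied by optimal LRCs with $r\mid k$.

\begin{theorem}\label{thm:optimal}
Let $\theta=1$, and assume \eqref{eq:standing}, $d\equiv\varrho\pmod{n_l}$, and $\floor w>T$. After a suitable scaling, \eqref{eq:lower} holds for an optimal linear LRC over a sufficiently large field.
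\end{theorem}
\begin{IEEEproof}
Take the family from the previous proof, with $\nu=T/v<1$ and intersections at most $s=\ceil{\kappa'}-1<\kappa'$. Choose a prime power $q_0$ so large that $\theta_0=1-1/q_0$ satisfies $\nu\le\theta_0$ and $s\le\theta_0\kappa'$. Lemma~\ref{lem:lift} over $\F_{q_0}$, with $\nu/\theta_0$ in place of $\nu$, gives a linear $(\mu,n_l,\varrho,d)$ LRC with the required list. Extend the scalars to a field with more than $2^n$ elements. This preserves the list and all minimum distances.

We use the following greedy step. Let $\code'\subseteq V$ be linear codes, where $\code'$ has distance at least $d'$, and let $V_J$ consist of the words of $V$ supported in $J$. Suppose that $\dim\code'+\dim V_J<\dim V$ for all $J$ of size $d'-1$. The at most $2^n$ proper subspaces $\code'+V_J$ do not cover $V$. Adjoining a word outside all of them to $\code'$ keeps the distance at least $d'$.

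First use this step to enlarge each local code to an $[n_l,r,\varrho]$ maximum distance separable code. Let $V$ be the product of these codes, and write $d=an_l+\varrho$. For $|J|=d-1$ we have $\dim V_J=\sum_i\max\{0,|J_i|-\varrho+1\}$, where $J_i$ is the part of $J$ in the $i$-th repair set. If at most $a$ terms are positive, the sum is at most $ar$. Otherwise it is at most $d-1-(a+1)(\varrho-1)=ar$. So the code can be enlarged inside $V$ to dimension $k=(\mu-a)r$, for which \eqref{eq:singleton} is an equality.
\end{IEEEproof}

\subsection{Asymptotic Behavior}

We first consider constant relative distance. This is the regime of \cite[Section~III-D]{HPW}, except that the number of repair sets is now arbitrary.

\begin{corollary}\label{cor:dense}
Fix $\beta_0>1$ and $\gamma>0$. Assume $\varrho\le\theta n_l$, $\mu\varrho\ge\beta_0d$, $d\ge\gamma n$, and $t=\tau_J+\varepsilon n<\tau_g$ with $\varepsilon>0$.
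\begin{enumerate}
\item Every LRC satisfies $L(t)\le\eta^{-4}(e\mu)^{O(1)}\exp\big(O(\varepsilon^2\mu\ln\frac e\varepsilon)\big)$.
\item If $t\le\tau_g-1$ and $t-\tau_J=O\Big(\sqrt{\frac{nn_l\ln n}{\ln(2+\mu/\ln n)}}\Big)$, then $L(t)=n^{O(1)}$. This includes $t-\tau_J=O(\sqrt{nn_l})$.
\item Without any scaling, some $q$-ary LRC, not necessarily linear, has $L(t)\ge\floor{\exp(\Omega(\varepsilon^2\mu))}$. This is superpolynomial if $(t-\tau_J)/\sqrt{nn_l\ln n}\to\infty$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Let $b=1-1/\beta_0$. We have $T/\mu\le1-b$, and $2b\le\phi'\le2$ on $[0,1-b]$. Thus $\delta^2(\kappa-\lambda)=\Theta(\varepsilon\mu)$ by \eqref{eq:identities}. Moreover $\gamma\le\delta\le1$ and $\gamma^2\mu/4\le T^2/\mu\le\delta^2\kappa\le\mu$. Hence $E=\Theta(\varepsilon^2\mu)$. In Theorem~\ref{thm:main} we have
\[
j\ln\frac{e\mu}{j}\le\ln(e\mu)+E\ln\frac{e\mu}{E},
\]
which gives the first claim.

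For the second claim, $\eta\ge1/n$ and $E=O(\ln n/\ln(2+\mu/\ln n))$. The function $x\ln(e\mu/x)$ increases on $(0,\mu]$, so $E\ln(e\mu/E)=O(\ln n)$.

For the third claim, draw $N=\floor{\exp(b^2\varepsilon^2\mu/5)}$ words of length $\mu$ with independent symbols. Each symbol is nonzero with probability $p=\tau_J/n+\varepsilon/2$, and is then uniform among the nonzero symbols. Two symbols differ with probability $\theta\phi(p/\theta)\ge d/n+b\varepsilon$. By Hoeffding's inequality, the probability that some word has weight above $\mu t/n$, or that some pair has distance below $\mu d/n$, is at most $N^2\exp(-b^2\varepsilon^2\mu/2)<1$. Take an outcome in which neither happens, and repeat every symbol $n_l$ times.
\end{IEEEproof}

\begin{remark}\label{rem:mrrw}
Removing the factor $\ln(e/\varepsilon)$ from the first claim would settle a classical question. A binary code of length $m$ and distance $(\frac12-\varepsilon)m$ yields, via $c\mapsto(c,\bar c)$, a family of $m$-subsets of $[2m]$ with intersections at most $(\frac12+\varepsilon)m$. Lemma~\ref{lem:lift} with $\mu=2m$ and $\nu=\frac45$ turns it into a list of the same size, with $\delta=\frac45$, $T=\frac25\mu$, and $D=\frac{16}{25}(1-\frac\varepsilon2)\mu$. Here $t-\tau_J=\Theta(\varepsilon n)$ and $\beta\ge\frac54$, and $\eta$ is bounded below for small $\varepsilon$. The binary code would therefore have rate $O(\varepsilon^2)$. To our knowledge, the order $\varepsilon^2\log(1/\varepsilon)$ of the linear programming bound \cite{MRRW} has not been improved; see \cite{Barg} for recent progress on that bound.
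\end{remark}

When the distance is small compared to $\mu\varrho$, the logarithmic gap disappears. Fix $q$, and let $L^*$ be the supremum of $L(t)$ over all $q$-ary LRCs with given $\mu$ and given rational $\delta,h,w$. Note that $\kappa=(2w-h)/\delta$, and that $d/2<t<\tau_g$ means $\frac12<\frac wh<\frac{1}{2-x_0}$.

\begin{corollary}\label{cor:sparse}
Fix $\delta\in(0,1]$ and the ratio $w/h\in(\frac12,\frac1{2-x_0})$.
\begin{enumerate}
\item If $w$ is a fixed integer and $\mu\to\infty$, then $L^*=\Theta(\mu^{\floor\kappa+1})$.
\item If $\delta<1$, $h\to\infty$, and $\mu/h\to\infty$, then $\ln L^*=(1+o(1))\,\kappa\ln(\mu/h)$.
\end{enumerate}
In both cases the lower bound is attained by linear codes.
\end{corollary}
\begin{IEEEproof}
Condition \eqref{eq:standing} eventually holds, and $\eta$ is constant. In the first case let $j=\floor\kappa+1\le w$. The upper bound is Theorem~\ref{thm:count}. A maximal family of $w$-sets with intersections smaller than $j$ has at least $\binom\mu w/\big(\binom wj\binom{\mu}{w-j}\big)=\Omega(\mu^j)$ members, and Lemma~\ref{lem:lift} applies with $\nu=\delta$ and $s=j-1\le\kappa$.

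In the second case $\kappa=\Theta(h)$, $\kappa/\lambda=\Theta(\mu/h)$, and eventually $\floor w\ge\delta w=T$. The claim follows from \eqref{eq:lower} and from Theorem~\ref{thm:count} with $j=\floor\kappa+2$.
\end{IEEEproof}

For all $t<\tau_g$ we have $\kappa<h/(2-x_0)^2$, and this tends to $h/4$ as $\delta\to0$. In comparison, the first factor of \eqref{eq:old} alone is $\binom{\mu}{\floor h}$.

\begin{example}
Consider binary LRCs with $\varrho=\frac38n_l$ and $d=20\varrho$. Then $\delta=\frac34$ and $\tau_g=\frac{40}{3}\varrho$. At the radii $11\varrho$, $12\varrho$, and $13\varrho$, the largest possible list sizes are $\Theta(\mu^3)$, $\Theta(\mu^6)$, and $\Theta(\mu^9)$, respectively. The binomial coefficient in \eqref{eq:old} is of order $\mu^{20}$.
\end{example}

\section{Decoding Locally Repairable Subcodes of Reed--Solomon Codes}\label{sec:grs}

In this section $\theta=1$. We use the weighted Guruswami--Sudan decoder \cite{GS99}. Given a GRS code of length $n$ and distance $d<n$ over $\F_q$, a word $y$, and nonnegative integer weights $\gamma_1,\dots,\gamma_n$, it finds all codewords whose positions of agreement with $y$ have total weight greater than $\sqrt{(n-d)\sum_p\gamma_p^2}$. Its running time is polynomial in $n$, $q$, and $\sum_p\gamma_p$. With unit weights it corrects any number of errors below the Johnson radius.

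\begin{theorem}\label{thm:decoder}
Let $\code$ be a linear LRC contained in a given GRS code of distance $d$, and let its local codes be given GRS codes of distance $\varrho$, as for Tamo--Barg codes. Let $t$ be an integer satisfying \eqref{eq:standing}, and let $j=\floor\kappa+1$. Then the list of any word can be computed in time $2^{O(j)}\binom{\mu}{\le j}(nq)^{O(1)}$.
\end{theorem}
\begin{IEEEproof}
We follow the proof of Theorem~\ref{thm:count}. The words $\hat y_i$ are found by local unique decoding.

For Types 1 and 2, run through all pairs $(m,S)$, with the centers and the values $a\in\{\delta/2,\delta\}$ used there. Give weight $1-a$ to the positions in the repair sets of $S$, and weight $1$ to all others. These weights become integers after multiplication by $2n_l$. A codeword belonging to the pair has weighted agreement $Z\ge n-|S|n_la-t+|S|n_la^2$, and the squared weights sum to $Y=n-|S|n_l(2a-a^2)$. Hence
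\[
2Z-(n-d)-Y\ge d-2t+|S|n_la^2=n_l\delta^2(j-\kappa)>0.
\]
Thus $Z>\sqrt{(n-d)Y}$, and the weighted decoder finds the codeword.

For Type 3, run through all admissible sets $\cB$ and fix $c_i=\hat y_i$ outside $\cB$. If $|\cB|>\floor h$, also run through the sets $S\subseteq\cB$ and the tuples satisfying \eqref{eq:product}, with $m=|\cB|$. The local codewords of positive reliability are found by local list decoding. Every initial segment of a tuple satisfies the same lower bound on the product of its reliabilities, so a depth-first search retains at most $4^{|\cB|}\eta^{-2}$ segments of each length. Moreover $\eta\ge1/(2n^4)$, because $\delta-\phi(T/h)$ is a positive integer multiple of $(n_ld)^{-2}$ and is at most $2\eta$.

For each of these choices, $n'\le hn_l$ positions remain unknown. As in \cite{HPW} we shorten the global GRS code. If the fixed values are consistent with it, this leaves a single word when $n'<d$, and otherwise a coset of a GRS code of length $n'$ and distance $d$. In the latter case $t<d\le n'$ and $2t-t^2/n'\le hn_l\phi(T/h)<d$. So $t$ is below the Johnson radius of the shortened code, and the unweighted decoder applies.

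Finally, keep the candidates that belong to $\code$ and lie within distance $t$ of $y$.
\end{IEEEproof}

This running time corresponds to Theorem~\ref{thm:count}. We do not have a decoder that matches the smaller bound of Theorem~\ref{thm:moment} near the Johnson radius.

\section{Conclusion}

We bounded the worst-case list size of LRCs at all radii between the Johnson radius and the radius $\tau_g$ of \cite{HPW}. When $\mu\varrho/d$ is bounded away from $1$ and the repair sets are large, its logarithm equals the explicit quantity $E$ up to a logarithmic factor and additive logarithmic terms. In the two regimes of Corollary~\ref{cor:sparse} the exponent is determined exactly to first order.

Several questions remain open. Removing the logarithmic factor from the upper bound is at least as hard as doing so for binary codes of relative distance close to $1/2$ (Remark~\ref{rem:mrrw}). Our linear lower bounds need very large repair sets, and it would be interesting to know whether shorter linear codes do as badly. Finally, we do not know whether Tamo--Barg codes over all fields can be decoded in polynomial time throughout the range of polynomial list size in Corollary~\ref{cor:dense}.

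\end{document}
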